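# Equal-Weight Polyhedral Decompositions into $2^\alpha3^\beta$ Points in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

Dobbins proved by equivariant topology that every point of an $n$-polytope is the average of $r$ points lying in faces of dimension at most $\lceil n/r\rceil$. For $r=2^\alpha3^\beta$ and a pointed polyhedron given by $m$ inequalities, we find such points deterministically in $r\,m^{O(\log m)}$ arithmetic operations, without solving a linear program. For other $r$ we obtain dimension $\lceil(1+o(1))n/r\rceil$ as $r\to\infty$. We also determine exactly the worst-case length of a shortest pivot sequence that displays a decomposition into vertices and extreme rays. It is $n\log_2n+O(n)$, not counting the work of finding the sequence.

Let $P=\{x\in\mathbb R^n:Ax\le b\}$ be given by $m$ inequalities, and assume throughout that $P$ has a vertex. Every $x\in P$ can be written as

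$$x=\sum_i\lambda_ix^i+\sum_j\rho_jq^j,\qquad \sum_i\lambda_i=1,\quad \lambda,\rho\ge0,\tag{1}$$

with vertices $x^i$ and extreme rays $q^j$. Grötschel, Lovász, and Schrijver [7] computed (1) for polytopes by the ellipsoid method. Akgül [1] showed that optimization is unnecessary: his algorithm VERTEX, which only moves from a feasible point to a vertex, produces (1) in $n(2n+1)$ pivots.

These algorithms give no control over the weights. Let $\delta(y)$ be the dimension of the smallest face of $P$ containing $y$. Dobbins [5] (see also [3]) proved that, in a polytope, for every $r$ there is a representation

$$x=\frac1r(y^1+\dots+y^r),\qquad y^j\in P,\quad \delta(y^j)\le\lceil n/r\rceil.\tag{2}$$

The bound is best possible, since faces of smaller dimension produce only a null set of points $x$. The case $r=2$ follows from the connectivity of the graph of a polytope [2], and arguments of that kind can be made polynomial by bisection [12]. For $r=3$ the proof is two-dimensional, and a solution must be located on a surface that may have exponentially many cells. Such searches are PPAD-complete in general [4], and we know of no earlier subexponential algorithm for (2) with $r=3$. We show that VERTEX suffices here too.

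**THEOREM 1:** Let $x\in P$, let $r\ge1$, and let $r^*$ be the largest integer of the form $2^\alpha3^\beta$ not exceeding $r$. A deterministic algorithm finds $y^1,\dots,y^r\in P$ with average $x$ and $\delta(y^j)\le\lceil n/r^*\rceil$ in $r\,m^{O(\log m)}$ arithmetic operations and comparisons. If $r^*$ is a power of 2, then $r\,m^{O(1)}$ operations suffice. For rational data, all numbers have size polynomial in the input size and $\log r$.

One always has $r^*>3r/4$, and $r^*/r\to1$. Thus (2) is attained exactly for $r=2^\alpha3^\beta$ and asymptotically for all $r$. We do not in general attain the exact bound when $r$ has a prime factor greater than 3.

The same method settles how far the count $n(2n+1)$ can be lowered. As in [1], a tableau is specified by its nonbasic variables, that is, by $n$ linearly independent rows of $\binom{A}{U_n}$, where $U_n$ is the unit matrix. Call such a set of row indices a *basis*. The initial basis is $U_n$, and a *pivot* exchanges one row. Bases need not be feasible. A basis *displays* a vertex if it consists of rows of $A$ tight there. It displays an extreme ray $q$ if it contains $n-1$ rows $a_i$ of $A$ with $a_iq=0$. Put

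$$E(N)=N\lceil\log_2N\rceil-2^{\lceil\log_2N\rceil}+N.$$

**THEOREM 2:** For every $x\in P$, some sequence of at most $E(n+1)$ pivots displays all terms of a representation (1) with at most $n+1$ terms. It can be found in strongly polynomial time. For every $n\ge1$ there are a polytope (with no restriction on $m$) and a point in it for which no shorter sequence displays any representation (1).

The lower bound applies to every pivoting method. The upper bound counts only the pivots of the sequence, so it is not a claim of a better running time than [1].

Section 1 collects the geometric facts we need. Sections 2 and 3 build three search routines from VERTEX, and Sections 4 and 5 prove the two theorems. Superscripts index points. A *walk* is a sequence of vertices in which consecutive ones are joined by an edge.

## 1. PRELIMINARIES

Our auxiliary polyhedra $Q$ are given by equations and by inequalities $c_iy\le h_i$. The letter $\mu$ bounds the numbers of their variables and constraints. For $X\subset Q$, let $I(X)$ index the inequalities tight on all of $X$, and let $\mathcal F(X)$ be the smallest face containing $X$. This face is obtained by turning $I(X)$ into equations, and its dimension is found by a rank computation.

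If $Q$ has a vertex and $y\in Q$, then VERTEX [1, Sections 2 and 3] finds a vertex $V(y)$ of $\mathcal F(y)$, using one pivot per variable. We fix a deterministic implementation.

For $x\in P$ put

$$Q_r=\{(y^1,\dots,y^r)\in P^r:\ y^1+\dots+y^r=rx\}.$$

This set and the following count come from [3, 5].

LEMMA: $Q_r$ is a polytope. For each nonempty face $G$ of $Q_r$ there are integers $e_1,\dots,e_r$ such that $\delta(y^j)\le e_j$ for all $y\in G$, and

$$e_1+\dots+e_r\le\dim P+\dim G.\tag{3}$$

PROOF: A recession direction satisfies $Au^j\le0$ and $\sum u^j=0$. Hence $Au^j=0$, and $u^j=0$ because $P$ has a vertex. So $Q_r$ is bounded.

Take $z$ in the relative interior of $G$. Let $L_j$ be the direction space of the smallest face of $P$ containing $z^j$, and let $e_j=\dim L_j$. Inequalities tight at $z$ are tight on $G$, so $\delta(y^j)\le e_j$ on $G$. The direction space of $G$ is the kernel of the summation map on $L_1\times\dots\times L_r$. This map has rank at most $\dim P$, which gives (3). ■

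We also need radial projection. Let $G$ be a face of positive dimension of a polytope $Q$, and let $o$ lie in its relative interior. On the affine hull of $G$ define

$$g_i(y)=\frac{c_i(y-o)}{h_i-c_io}\quad(i\notin I(G)),\qquad g=\max_ig_i,\qquad \pi(y)=o+\frac{y-o}{g(y)}.\tag{4}$$

Since $G$ is bounded, $g(y)>0$ for $y\ne o$. The map $\pi$ takes such points to the relative boundary of $G$ and fixes that boundary. It has the following property.

$(*)$ If $o\notin X$ and no difference $g_i-g_j$ takes both a positive and a negative value on $X$, then $\pi(X)$ lies in one proper face of $G$.

Indeed, some $g_i$ equals $g$ throughout $X$, and inequality $i$ is then tight on $\pi(X)$.

The *cut points* of a segment are its endpoints and the isolated zeros of the functions $g_i-g_j$ on it.

## 2. THE ALGORITHM PATH

- Input: a polyhedron $Q$ and vertices $u,v$.
- Output: a walk from $u$ to $v$ of length at most $\Lambda=\mu^{2\log_2\mu}$.
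- Complexity: $\mu^{O(\log\mu)}$ operations.

The recursion is that of the Kalai–Kleitman diameter bound [10]. The device of walking in a relaxation until a new inequality is met is also used by Kalai [9]. Because both endpoints are known, VERTEX can supply the destination in the relaxation. No nondegeneracy is assumed.

### Procedure and Justification

Let $Q$ have $\nu$ inequalities. If $u=v$, which is always so when $\nu\le1$, return the empty walk.

Otherwise start with $R_u=I(u)$ and $R_v=I(v)$, both nonempty. For each $i\in R_u$ we keep a walk in $Q$ from $u$ to a vertex at which $i$ is tight, and similarly for $R_v$. While the two sets are disjoint, enlarge the smaller one, say $R_u$, as follows.

1. Let $Q'$ be defined by the equations of $Q$ and the inequalities in $R_u$. It has at most $\nu/2$ inequalities, and $u$ is a vertex of it.
2. Choose $q\in I(v)$, so that $q\notin R_u$. The polyhedron $Q'\cap\{c_qy=h_q\}$ contains $v$ and contains no line. Use VERTEX to find a vertex $w$ of it.
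3. The smallest face of $Q'$ containing $w$ has dimension at most 1. Find a vertex $w'$ of this face. Call PATH in $Q'$ from $u$ to $w'$, and append the segment $[w',w]$.
4. Follow this curve from $u$ to the first point $z$ at which an inequality $i\notin R_u$ is tight. Add $i$ to $R_u$ and store the curve up to $z$.

All inequalities outside $R_u$ are strict at $u$, and $q$ is tight at $w$. Hence $z$ exists, $z\ne u$, and the stored curve lies in $Q$.

The intersection of an edge of $Q'$ with $Q$ is a face of $Q$. Every completed edge of the stored curve is therefore an edge of $Q$. The last piece $[y,z]$ starts at a vertex $y$ of $Q'$ and runs along an edge of $Q'$. Inequality $i$ is strict at $y$ and tight at $z$, so that edge meets $Q$ exactly in $[y,z]$. Thus the stored curve is a walk in $Q$.

After at most $\nu$ enlargements, some $i$ belongs to both sets. We then have walks from $u$ and from $v$ into the face where $i$ is tight. Turn $i$ into an equation, join their ends by a call with $\nu-1$ inequalities, and concatenate.

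Let $t(\nu)$ be the largest total number of calls for at most $\nu$ inequalities. Then $t(0)=t(1)=1$ and

$$t(\nu)\le1+\nu\,t(\lfloor\nu/2\rfloor)+t(\nu-1).$$

Expanding the last term gives $t(\nu)\le\nu^2t(\lfloor\nu/2\rfloor)$, so $t(\mu)\le\Lambda$. Each edge of the output originates in its own execution of step 3, so the length is at most $\Lambda$. Each call does $\Lambda\mu^{O(1)}$ work of its own. This proves the stated bounds.

## 3. THE ALGORITHMS EDGE AND POLYGON

Both routines carry a certificate from a face into one of its proper faces, until the dimension is 1 or 2. We begin with EDGE.

- Input: a polytope $Q$, a subroutine that colors its vertices, and vertices $u,v$ of different colors.
- Output: an edge whose ends have different colors.
- Complexity: $\mu^{O(1)}$ operations and subroutine calls.

### Procedure and Justification for EDGE

Let $G=\mathcal F(\{u,v\})$. If $\dim G=1$, return $G$. Otherwise use (4) with $o=(u+v)/2$, and choose $p$ in the affine hull of $G$ off the line $uv$.

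The segments $[u,p]$ and $[p,v]$ avoid $o$. List their cut points in order as $y^0=u,\dots,y^s=v$. The vertices $V(\pi(y^t))$ begin with $u$ and end with $v$, so two consecutive ones have different colors. By $(*)$ these two lie in a common proper face of $G$. Repeat with them in place of $u,v$. There are at most $\mu$ rounds, each with $O(\mu^2)$ cut points.

The routine POLYGON is the two-dimensional counterpart. Let $\omega$ be an integer function on directed edges with $\omega(u,v)=-\omega(v,u)$, and extend it to walks by summation.

- Input: a polytope $Q$, a subroutine for $\omega$, and a closed walk $W$ of length $s$ with $\omega(W)\ne0$.
- Output: a closed walk with nonzero $\omega$ that lies in a single 2-face.
- Complexity: $s\,\mu^{O(\log\mu)}$ operations and subroutine calls.

### Procedure and Justification for POLYGON

Write $W=(w^0,\dots,w^s=w^0)$ and $G=\mathcal F(W)$. A closed walk within one edge has value zero, so $\dim G\ge2$. If $\dim G=2$, return $W$. Assume that $\dim G\ge3$.

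For each $i\notin I(G)$ take a vertex of $W$ at which $i$ is strict. The average $o$ of these vertices lies in the relative interior of $G$, and we use it in (4). The vectors $w^{t-1}-o$ and $w^t-o$ are independent, because the line through an edge meets $G$ only in that edge.

Take independent directions $f^1,f^2,f^3$ of $G$. Any three of the vectors $f^1+\tau f^2+\tau^2f^3$, $\tau=0,\dots,2s$, are independent. Hence one of them lies outside all $s$ planes $\operatorname{span}(w^{t-1}-o,w^t-o)$. Call it $p-o$. The triangles

$$T_t=\operatorname{conv}(p,w^{t-1},w^t)$$

are nondegenerate and avoid $o$. Orient each by the displayed order of its vertices.

Cut $T_t$ into convex cells by the lines $g_i=g_j$, using the pairs whose difference is nonconstant on its plane. There are $O(\mu^4)$ cells, each with at most $\mu^2+3$ sides. Each side of $T_t$ is divided exactly at its cut points. In particular, consecutive triangles divide their common side $[p,w^t]$ in the same way.

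For each side $[y,y']$ of a cell, call PATH inside the face $\mathcal F(\{\pi(y),\pi(y')\})$ to obtain a walk

$$\Gamma(y,y')\quad\text{from }V(\pi(y))\text{ to }V(\pi(y')).$$

Do this once for each unordered pair, and let $\Gamma(y',y)$ be the reversed walk. The walks along the oriented boundary of a cell $X$ form a closed walk $W_X$. By $(*)$, $W_X$ lies in a proper face of $G$. We claim that

$$\sum_t\ \sum_{X\text{ cell of }T_t}\omega(W_X)=\omega(W).\tag{5}$$

Sides interior to a triangle cancel in pairs, as do sides on the segments $[p,w^t]$. What remains lies on the edges $[w^{t-1},w^t]$, where $\pi$ is the identity. The walks attached to the pieces of such an edge stay inside that edge, and together they lead from $w^{t-1}$ to $w^t$. Their total value is therefore $\omega(w^{t-1},w^t)$. This proves (5).

By (5), some $W_X$ has nonzero value. Replace $W$ by it and repeat.

The new walk has length at most $(\mu^2+3)\Lambda$, whatever the length of the old one. This is why the cost does not multiply from round to round. There are at most $\mu$ rounds, and a round with a walk of length $s$ makes $O(s\mu^4)$ calls to PATH. The complexity bound follows.

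### Remarks

1. Keeping the piece with nonzero winding number is the classical method for planar fixed points (see [8]). It is expensive when the pieces have exponentially long boundaries. Here the surface is rebuilt in every round, and the boundaries are replaced by short walks. We never need a small surface spanning $W$ in the 2-skeleton.
2. PATH is the only superpolynomial ingredient. A polynomial method for joining two given vertices by a walk would make POLYGON, and the algorithm of Theorem 1, polynomial.

## 4. THE MAIN ALGORITHM

We first treat two points, in a form that will also serve in Section 5.

**PROPOSITION:** Given an integer $k$ and vertices $u,v$ of $Q_2$ with $\delta(u^1)\le k<\delta(v^1)$, one can find in $m^{O(1)}$ operations a vertex $y$ of $Q_2$ with

$$\delta(y^1)\le k,\qquad \delta(y^2)\le\dim P-k.$$

PROOF: Color each vertex $y$ according to whether $\delta(y^1)\le k$, and apply EDGE. For the resulting edge, the Lemma gives $e_1\ge k+1$ and hence $e_2\le\dim P-k$. Return the end with $\delta(y^1)\le k$. ■

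For $r=2$ put $k=\lceil\dim P/2\rceil$, and let $v=V((x,x))$. If both components of $v$ have $\delta\le k$, we are done. Otherwise (3) shows that exactly one has $\delta>k$. The Proposition then applies to $v$ and the vertex obtained by exchanging its components.

For $r=3$ put $k=\lceil\dim P/3\rceil$, and index the components by $\mathbb Z_3$. For a vertex $y$ of $Q_3$ let

$$S(y)=\{j\in\mathbb Z_3:\ \delta(y^j)>k\}.$$

Call $y$ *balanced* if $S(y)=\emptyset$. A balanced vertex is what we seek. For every face $G$ of dimension at most 2,

$$\bigcup_{y\text{ vertex of }G}S(y)\ne\mathbb Z_3.\tag{6}$$

Otherwise $e_1+e_2+e_3\ge3k+3\ge\dim P+3$, contrary to (3).

In particular, an unbalanced vertex has $|S(y)|\in\{1,2\}$. Its *label* $\ell(y)$ is the unique $j\in S(y)$ with $j-1\notin S(y)$. Give balanced vertices the label 0. Define

$$\omega(y,y')\in\{-1,0,1\},\qquad \omega(y,y')\equiv\ell(y')-\ell(y)\pmod 3.$$

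Let $\sigma$ move component $j$ to position $j+1$. It is a symmetry of $Q_3$, and $\ell(\sigma y)=\ell(y)+1$ for unbalanced $y$.

Compute $v=V((x,x,x))$, and use PATH to find a walk $\Gamma$ from $v$ to $\sigma v$. If $\Gamma$ contains a balanced vertex, stop. Otherwise

$$\omega(\Gamma)=\omega(\sigma\Gamma)=\omega(\sigma^2\Gamma)\equiv1\pmod3.$$

The closed walk formed by $\Gamma,\sigma\Gamma,\sigma^2\Gamma$ thus has the integer value $3\omega(\Gamma)\ne0$.

Apply POLYGON to obtain a closed walk of nonzero value in a 2-face. All three labels occur on it, since on vertices with only two labels $\omega$ is the difference of a $\{0,1\}$-valued function. If all its vertices were unbalanced, this would contradict (6). So the walk contains a balanced vertex. The total cost is $m^{O(\log m)}$.

For $r=2^\alpha3^\beta$, split $x$ into two or three points, and split each of these again inside its own smallest face, once for each prime factor. Since $\lceil\lceil n/p\rceil/q\rceil=\lceil n/(pq)\rceil$, we obtain (2) after fewer than $r$ splittings. Only EDGE is needed when $\beta=0$.

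For arbitrary $r$, first write $x$ as the average of $z^1,\dots,z^{r^*}$ with $\delta(z^j)\le\lceil n/r^*\rceil$. Put $s=r-r^*<r^*$ and

$$x'=\frac1{r^*}\bigl(rx-z^1-\dots-z^s\bigr).$$

As $rx=(r/r^*)\sum z^j$ and $r\ge r^*$, the point $x'$ is a convex combination of the $z^j$, so it lies in $P$. Split $x'$ into $r^*$ points in the same way. Together with $z^1,\dots,z^s$, these are the required $r$ points.

It remains to consider rational data. Each round of the three routines passes on only vertices of systems formed from the given constraints. Every other point is obtained from $O(\mu)$ such vertices, and an integer $\tau\le\mu^{O(\log\mu)}$, by a bounded number of averages, projections, and linear systems. So sizes are polynomial within one splitting.

The output of a splitting solves a linear system whose matrix depends only on $A$, with $x$ and $b$ on the right side. After clearing denominators in $A$ and $b$, each level therefore multiplies the common denominator of a point by one determinant of polynomial size. Magnitudes grow by a factor of polynomial size as well. There are at most $\log_2r$ levels. This completes the proof of Theorem 1.

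### Remarks

1. The inequality $r^*>3r/4$ is clear for $r\le5$. For $r\ge6$, one of $4r^*/3$ and $9r^*/8$ is an integer of the form $2^\alpha3^\beta$, and so exceeds $r$. The limit $r^*/r\to1$ follows from the density of the multiples of $\log_23$ modulo 1.
2. The algorithm does not assume (2). For $r=2^\alpha3^\beta$ it proves it, for bounded and unbounded $P$ alike.
3. Computing (2) for $r=3$ is not PPAD-hard unless every problem in PPAD has a quasi-polynomial algorithm.

## 5. THE NUMBER OF PIVOTS

We have $E(1)=0$ and $E(N)-E(N-1)=\lceil\log_2N\rceil+1$ for $N\ge2$. Thus $E$ is convex, $E(N)-N$ is increasing, and for $N\ge2$

$$E(N)=N+E(\lfloor N/2\rfloor)+E(\lceil N/2\rceil)=\min_{0<k<N}\{N+E(k)+E(N-k)\}.\tag{7}$$

The first equality follows by comparing successive differences, and the second by convexity.

### The Upper Bound

Work in the pointed cone $C=\{(z,z_0):Az-bz_0\le0,\ -z_0\le0\}$, and let $\delta$ now refer to $C$.

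Suppose $y\in C$ has $\delta(y)=N\ge2$. Apply the Proposition to the cone $\mathcal F(y)$ and the point $y$, with $u=(0,2y)$, $v=(2y,0)$, and $k=\lfloor N/2\rfloor$. After scaling we obtain

$$y=y'+y'',\qquad \delta(y')\le\lfloor N/2\rfloor,\quad \delta(y'')\le\lceil N/2\rceil.\tag{8}$$

The existence of such splittings is known [11]. Neither summand is zero, because neither equals $y$.

Starting from $(x,1)$, apply (8) until all points have $\delta=1$. This gives a binary tree with at most $n+1$ leaves. The leaves lie on extreme rays of $C$ and sum to $(x,1)$, so they give (1). The construction is strongly polynomial by the estimates of Section 4.

At each node $y$ choose a maximal independent set $J(y)$ of tight rows of $C$ that extends the set of its parent. It has $n+1-\delta(y)$ members. If $y_0=0$, include the row $-z_0\le0$. This is possible because the parent's set either contains that row already, or vanishes at a point where that row does not.

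The rows $a_i$ indexed by $J(y)$ are independent in $\mathbb R^n$. If $y_0>0$, a dependence among them would extend to the $b_i$. If $y_0=0$, it would extend to a dependence involving the row $-z_0$.

Traverse the tree depth first. On entering $y$, bring each missing row of $A$ indexed by $J(y)$ into the basis by one pivot. By the exchange property, the leaving row can be chosen outside $J(y)$. These rows then stay in the basis throughout the subtree of $y$. At a leaf, the basis displays the corresponding vertex or ray.

By induction, at most $E(N)$ pivots are made below a node with $\delta=N$. Indeed, if its children have dimensions $N'$ and $N''$, the number is at most

$$(N-N')+E(N')+(N-N'')+E(N'')\le E(N),$$

by (7), (8), and the monotonicity of $E(N)-N$. If the root has dimension $N$, the total is at most $n+1-N+E(N)\le E(n+1)$.

### The Lower Bound

We repeatedly truncate all faces of a simplex. This operation is polar to barycentric subdivision [6], and we verify directly what is needed.

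Let a full-dimensional polytope be given by a system with exactly $n$ tight rows at each vertex, and let $s_i$ be its slack functions. Call a nonempty set $S$ of rows *admissible* if it is tight at some vertex. For small $\varepsilon>0$, form the new system

$$\sum_{i\in S}s_i(y)\ge3^{|S|}\varepsilon\qquad(S\text{ admissible}).\tag{9}$$

We take $\varepsilon$ so small that a prescribed interior point stays interior. By compactness we may also assume that, at any point of the old polytope, the rows with slack at most $3^n\varepsilon$ are all tight at a common vertex.

If $S$ and $S'$ are both tight in (9) at a feasible point, then $S\cup S'$ is admissible. If they were incomparable, the sum of slacks over $S\cup S'$ would be at most $(3^{|S|}+3^{|S'|})\varepsilon<3^{|S\cup S'|}\varepsilon$, violating (9). So the tight sets form a chain, and each new vertex has exactly $n$ tight rows

$$S_1\subset\dots\subset S_n,\qquad |S_k|=k.$$

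The old vertex with tight set $S_n$ is its *parent*, at distance $O(\varepsilon)$. We record one consequence.

$(**)$ If some new vertices have $k$ tight rows in common, then their parents have at least $k$ in common.

Indeed, the largest common set $S$ has at least $k$ elements, and it is tight at all the parents.

Let $N=n+1$, let $P_0$ be a simplex with corners numbered $1,\dots,N$, and let $x$ be its barycenter. Apply (9) successively to obtain $P_1,\dots,P_T$, where $T=nN^2$. Keep $x$ interior. Make the cuts so shallow that each vertex of $P_T$ has barycentric coordinate greater than $1-1/N$ at the corner from which it descends.

For each $i$, any representation of $x$ in $P_T$ uses a vertex $v^i$ whose $i$th barycentric coordinate is at least $1/N$. This vertex descends from corner $i$.

Let $\kappa_{ij}(t)$ be the number of common tight rows of the ancestors of $v^i$ and $v^j$ in $P_t$. By $(**)$ these numbers do not increase with $t$. Their sum over pairs starts at $(n-1)\binom N2<T$. Hence, for some $t<T$,

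$$\kappa_{ij}(t+1)=\kappa_{ij}(t)=:\kappa_{ij}\qquad\text{for all }i\ne j.$$

Consider the chains of the ancestors in $P_{t+1}$. Chains $i$ and $j$ have $\kappa_{ij}$ common members, of distinct sizes not exceeding $\kappa_{ij}$. They therefore agree in exactly the first $\kappa_{ij}$ positions.

For $k=1,\dots,n$, let $\Pi_k$ partition $\{1,\dots,N\}$ according to the $k$th member of the chain. Then $\Pi_{k+1}$ refines $\Pi_k$, and $i,j$ are separated by exactly $n-\kappa_{ij}$ of these partitions. By $(**)$, the corners in one class of $\Pi_k$ lie on $k$ common facets of the simplex. So each class of $\Pi_k$ has at most $N-k$ elements.

Now take a pivot sequence that displays all the $v^i$, and list them in order of first appearance. Reaching the first requires $n$ pivots. Passing from $v^i$ to $v^j$ requires at least $n-\kappa_{ij}(T)\ge n-\kappa_{ij}$. The list changes class in $\Pi_k$ at least $|\Pi_k|-1$ times. Hence the number of pivots is at least

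$$n+\sum_{k=1}^n(|\Pi_k|-1)=\sum_{k=1}^n|\Pi_k|.\tag{10}$$

It remains to prove the following. Suppose $\Sigma_1,\dots,\Sigma_{N-1}$ are partitions of an $N$-set, each refining the next, and the classes of $\Sigma_s$ have size at most $s$. Then $\sum_s|\Sigma_s|\ge E(N)$.

This is trivial for $N=1$. For $N\ge2$, the partition $\Sigma_{N-1}$ has at least two classes. Group them into two nonempty sets, of sizes $k$ and $N-k$. On the first set, the partitions with $s<k$ contribute at least $E(k)$ by induction, and the other $N-k$ partitions contribute at least one each. Likewise the second set contributes at least $E(N-k)+k$. By (7) the total is at least $E(N)$.

Taking $\Sigma_s=\Pi_{N-s}$ in (10) completes the proof of Theorem 2.
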